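# UCRL with post-decision states: separating the cost of transitions from the cost of rewards

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Algorithms of the UCRL family (Auer and Ortner, 2007; Jaksch et al., 2010) learn an average-reward Markov decision process (MDP) by acting optimistically. Wan studied MDPs with $S$ states and $A$ actions whose transitions pass through a set $\mathcal Y$ of $Y$ post-decision states:
$$p(s'\mid s,a)=p_{f(s,a)}(s').$$
The map $f:\mathcal S\times\mathcal A\to\mathcal Y$ is known and the distributions $p_y$ are unknown. For rewards in $[0,1]$ and diameter $D$, the main theorem of that paper bounds the regret by
$$25D\sqrt{SYT\log(2YT/\delta)}+15\sqrt{SAT\log(SAT/\delta)}.\tag{1}$$

Both terms grow with $S$, although post-decision states are most useful when $S$ is very large. We show that, up to logarithmic factors, the first term can be replaced by $\sqrt{DYT}$. If the mean reward belongs to a known finite class $\mathcal F$, the second can be replaced by $\sqrt{YAT\log|\mathcal F|}$. The resulting bound,
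$$\widetilde O\Big(\sqrt{Y\,(D+A\log|\mathcal F|)\,T}\Big),$$
holds at every horizon and does not contain $S$. The diameter is added to the complexity of the rewards and does not multiply it. We also give a matching lower bound for large reward classes and unrestricted state spaces.

### 1.1 Examples

- *Inventory with side information.* The post-decision state is the stock after ordering. The state consists of the remaining stock and a freshly drawn vector of market signals. The expected profit is one of a list $\mathcal F$ of candidate functions. Here $S$ is exponential in the number of signals, while $Y$ is the number of stock levels.
- *Routing with observed prices.* The post-decision state is a node of a graph, and the state also lists random prices of the outgoing edges. The reward is a known function of state and action, so $|\mathcal F|=1$.
- *Ordinary MDPs.* Taking $f(s,a)=(s,a)$ gives $Y=SA$.

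### 1.2 Main results and contributions

We consider finite weakly communicating MDPs with rewards in $[0,1]$. The regret $\Delta(T)$, the post-decision diameter $D$ and the post-decision bias $u^*$ are defined in Section 1.3. The learner is given $H_0\in[1,\infty]$ such that $\mathrm{sp}(u^*):=\max u^*-\min u^*\le H_0$. Put
$$H=\max\{1,\min\{D,H_0\}\},\qquad L=\log(8YT/\delta),$$
and assume $H<\infty$. When $D<\infty$ one may take $H_0=\infty$, so neither the span nor the diameter has to be known. The letter $C$ denotes universal constants.

**Theorem 1.** *Let $d=SA$ if nothing is known about the mean reward. Let $d=A\min\{S,\,Y\log|\mathcal F|\}$ if it belongs to a known finite class $\mathcal F$. With probability at least $1-\delta$, the algorithm of Section 2 satisfies, for all $T\ge2$,*
$$\Delta(T)\le C\big(L^6\sqrt{HYT}+L^4\sqrt{dT}\big).$$

When rewards are known, the bound adapts to the variance. Let $\mathbb V_T$ be the sum, over the first $T$ rounds, of the conditional variances of the optimal bias of the next state.

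**Theorem 2.** *Suppose that rewards are deterministic and known. With probability at least $1-\delta$, for all $T\ge2$,*
$$\Delta(T)\le C\Big(L^3\sqrt{Y\min\{\mathbb V_T,\ (1+\mathrm{sp}(u^*))T\}}+L^{11}HY\Big).$$

A contextual bandit with class $\mathcal F$ can be learned with regret about $\sqrt{AT\log|\mathcal F|}$. The additional factor $\sqrt Y$ in Theorem 1 is necessary.

**Theorem 3.** *There are universal constants $c,M_0>0$ with the following property. Let $Y\ge8$, $A\ge4$, $M\ge\max\{M_0,A^4,Y\}$ and $T\ge YA\log M$ be integers. There exist a finite state space, a map $f$, a kernel $p$ with $D\le\lceil\log_2Y\rceil$, and a class $\mathcal F$ of size $YM$ such that every learner, even one that knows $p$, has*
$$\mathbb E\,\Delta(T)\ge c\sqrt{YAT\log|\mathcal F|}$$
*for some mean reward in $\mathcal F$.*

The difficulty in the upper bounds is that the learner's value functions depend on the samples used to evaluate them. A separate union bound at each post-decision state would cost a factor $\min\{S,Y\}$ in some term. We instead make the value functions decrease in time and apply chaining to their whole trajectory. The main step is to construct approximations of this trajectory that change rarely (Lemma 9) and still nearly satisfy the Bellman equation (Lemma 11).

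### 1.3 Preliminaries

Round $t$ begins in a post-decision state $y_t$. Given the past, the state $s_t$ has law $p_{y_t}$. The learner chooses $a_t$ and moves to $y_{t+1}=f(s_t,a_t)$. It receives a reward $r_t$ whose conditional law depends only on $(s_t,a_t)$ and has mean $\bar r(s_t,a_t)$. Starting from a pre-decision state instead costs at most one unit of regret. With $\rho^*$ the optimal average reward,
$$\Delta(T)=\sum_{t\le T}(\rho^*-r_t).$$

For $\psi:\mathcal S\to\mathbb R$, write $p_y\psi$ and $\sigma_y^2(\psi)$ for its mean and variance under $p_y$.

**Definition 4.** *Let $\ell(y,z)$ be the least expected number of rounds needed to reach $z\in\mathcal Y$ from $y\in\mathcal Y$. The diameter is $D=\max_{y,z}\ell(y,z)$.*

All policies are allowed here, so $D$ is at most the diameter used by Wan. If $D<\infty$, then $\ell(z,z)=0$ and
$$\ell(y,z)=1+p_y\big[\min_a\ell(f(\cdot,a),z)\big]\qquad(y\ne z).\tag{2}$$

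For $u\in\mathbb R^{\mathcal Y}$ and a reward function $r$, define
$$V_u^r(s)=\max_a\{r(s,a)+u(f(s,a))\},\qquad V_u=V_u^{\bar r}.$$
The optimality equation of a weakly communicating MDP has a solution (Puterman, 1994). Averaging it under $p_y$ gives a vector $u^*$ with
$$\rho^*+u^*(y)=p_yV^*,\qquad V^*:=V_{u^*}.\tag{3}$$
The function $V^*$ is the usual bias up to an additive constant, and $\mathbb V_T=\sum_{t\le T}\sigma_{y_t}^2(V^*)$.

Iterating (3) along a fastest route from $y$ to $z$ gives $u^*(y)\ge u^*(z)-\rho^*\ell(y,z)$. Thus $\mathrm{sp}(u^*)\le D$. We normalize $\min u^*=0$, so that $0\le u^*\le H$.

Besides the inequalities of Hoeffding, Azuma and Bernstein, we use two standard results.

- *Empirical Bernstein inequality* (Audibert et al., 2009, Theorem 1). For $n$ i.i.d. variables in $[0,R]$ with empirical variance $\hat\sigma^2$, the empirical mean is within $\hat\sigma\sqrt{2x/n}+3Rx/n$ of the mean with probability at least $1-3e^{-x}$.
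- *Freedman's inequality* (Freedman, 1975). Let $X_i\le R$ be martingale differences with conditional variances $v_i$, and let $0<\lambda\le1/R$. With probability at least $1-e^{-x}$, we have $\sum_{i\le t}X_i\le\lambda\sum_{i\le t}v_i+x/\lambda$ for all $t$.

## 2 An optimistic algorithm with post-decision states

The learner restarts on blocks of length $2^q$, $q=1,2,\dots$, with confidence parameter $\delta2^{-q}$. Until the end of Section 3.4 we study one block. We write $T=2^q$ for its length and $\delta$ for its confidence parameter. We may assume $H\le T$ and $d\le T$, since otherwise the bounds are trivial.

### 2.1 Construct confidence bounds

**Rewards.** Before round $t$ the learner forms a set $\mathcal R_t$ of $[0,1]$-valued reward functions. Among the following constructions, it uses the available one with the smallest $d$.

- *Known mean* ($d=0$). Set $\mathcal R_t=\{\bar r\}$.
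- *Tabular* ($d=SA$). The set has one member, which equals $1$ at unvisited pairs. At a visited pair, let $n$ be the largest power of two not exceeding the number of visits. Take the mean of the first $n$ rewards, add $\sqrt{2L/n}$, round up to a multiple of $1/T$, and truncate at $1$.
- *Finite class* ($d=YA\log|\mathcal F|$, $|\mathcal F|\ge2$). Put $\Lambda=\log|\mathcal F|+3L$. Keep those $r\in\mathcal F$ whose loss $\sum_{i<t}(r(s_i,a_i)-r_i)^2$ is within $8\Lambda$ of the smallest.

Set $\kappa=0$ in the first case and $\kappa=1$ in the others. Then $|r-\bar r|\le\kappa$ for every $r\in\mathcal R_t$. The algorithm selects some $\tilde r_t\in\mathcal R_t$ before it sees $s_t$.

**Transitions.** For the analysis, attach to each $y$ an independent sequence of i.i.d. samples from $p_y$. The $n$-th visit to $y$ reveals the $n$-th sample. Let $\hat p_{y,n}$ and $\hat\sigma_{y,n}^2$ be the empirical law and variance of the first $n$ samples. Let $N_t(y)$ be the number of visits before round $t$.

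The algorithm keeps a cap $h\ge1$. For $\psi:\mathcal S\to[0,h+1]$, define $U_{y,0}(\psi)=+\infty$ and
$$U_{y,n}(\psi)=\min_{0<\lambda\le1/(2h+2)}\Big\{\hat p_{y,n}\psi+\lambda\hat\sigma_{y,n}^2(\psi)+\frac{12L}{\lambda n}\Big\}.$$
For fixed $\lambda$, the gradient in $\psi$ has entries $\hat p_{y,n}(s)[1+2\lambda(\psi(s)-\hat p_{y,n}\psi)]$. These are nonnegative and sum to one. Hence $U_{y,n}$ is monotone and 1-Lipschitz for the supremum norm. Optimizing over $\lambda$ gives
$$\xi\le U_{y,n}(\psi)-\hat p_{y,n}\psi\le4\xi,\qquad \xi=\hat\sigma_{y,n}(\psi)\sqrt{\frac{12L}n}+\frac{12(h+1)L}n.\tag{4}$$
The optimistic Bellman operator on $[0,h]^{\mathcal Y}$ is
$$\mathcal L_tu(y)=\max_{r\in\mathcal R_t}U_{y,N_t(y)}(V_u^r).$$

We need it to be optimistic only at the fixed vectors
$$w^*=(h+u^*-\max u^*)^+,\qquad w^z=(h-\ell(\cdot,z))^+\quad(z\in\mathcal Y).$$
The vectors $w^z$ are omitted when $D=\infty$.

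**Lemma 5.** *With probability at least $1-\delta/2$, the following hold.*

*(a) Every $\mathcal R_t$ contains a function that is at least $\bar r$ everywhere, and $\sum_{t\le T}|\tilde r_t-\bar r|(s_t,a_t)\le CL\sqrt{dT}$.*

*(b) For every power of two $h\in[1,2H]$, every $w\in\{w^*\}\cup\{w^z:z\in\mathcal Y\}$, and all $t,y$, we have $\mathcal L_tw(y)\ge p_yV_w$.*

*Proof.* (a) There is nothing to prove when the mean is known. In the tabular case, Hoeffding's inequality shows that all the empirical means are within $\sqrt{2L/n}$ of the truth, except with probability $2T^2e^{-4L}$. Summing over visits and using Cauchy–Schwarz bounds the total error by $C\sqrt{SATL}$.

For a finite class, let $\mu_t$ be the law of $(s_t,a_t)$ given the past, and let $\bar\mu_t=\sum_{i<t}\mu_i$. The excess loss
$$X_i(r)=(r(s_i,a_i)-r_i)^2-(\bar r(s_i,a_i)-r_i)^2$$
lies in $[-1,1]$. Its conditional mean is $\mu_i[(r-\bar r)^2]$, and its conditional variance is at most four times this mean. Freedman's inequality with $\lambda=1/8$ gives, except with probability $e^{-3L}$,
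$$\sum_{i<t}X_i(r)\ge\tfrac12\bar\mu_t[(r-\bar r)^2]-8\Lambda\qquad\text{for all }r\in\mathcal F\text{ and all }t.$$
Therefore $\bar r\in\mathcal R_t$ and $\bar\mu_t[(\tilde r_t-\bar r)^2]\le32\Lambda$.

We now use the coverability argument of Xie et al. (2023). The measure $\nu(s,a)=\sum_yp_y(s)$ has mass $YA$ and dominates each $\mu_t$. Fix a pair $(s,a)$ with $\nu(s,a)>0$. The rounds with $\bar\mu_t<\nu$ at this pair contribute at most $2\nu$ to $\sum_t\mu_t$. Over the other rounds,
$$\sum_t\mu_t^2/\bar\mu_t\le2\nu\sum_t\log(\bar\mu_{t+1}/\bar\mu_t)\le2\nu\log T.$$
Cauchy–Schwarz over $(t,s,a)$ gives
$$\sum_t\mu_t\big[|\tilde r_t-\bar r|\big]\le2YA+\sqrt{2YA\log T\cdot32\Lambda T}\le CL\sqrt{dT}.$$
By Azuma's inequality, the realized sum exceeds this by at most $C\sqrt{TL}$, except with probability $e^{-3L}$.

(b) There are at most $4Y^2T^2$ choices of $(h,w,y,n)$. Apply the empirical Bernstein inequality to each $V_w$ with $x=4L$. Then use (4), part (a) and monotonicity. All the failure probabilities add up to less than $\delta/2$. □

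### 2.2 Find an optimistic policy: decreasing value iteration

Each episode has a target gain $g$. Its value vector starts at the cap and only decreases. Between episodes, the learner searches for $\rho^*$ using an upper bound $\bar\rho$, a step $\epsilon$ and a budget $\beta$.

> **Input:** $T,\delta,H_0$.
>
> **Initialization:** $t=\bar\rho=\epsilon=\beta=h=1$.
>
> **For each episode, until $T$ rounds have been played:**
>
> 1. If $\max\{h,\beta\}>2T$, play arbitrarily for the rest of the block. Otherwise set $g=\bar\rho-\epsilon$ and $u\equiv h$.
> 2. Repeat $\beta/\epsilon$ times:
>    - (a) Lower $u$ as in Figure 2.
>    - (b) If $\max u<h$, or if both $\min u=0$ and $h>H_0$, end the episode with a *rejection*. Otherwise, if $\min u=0$, end it with an *overflow*.
>    - (c) Set $u_t=u$. Choose $\tilde r_t$ attaining the maximum in $\mathcal L_tu_t(y_t)$.
>    - (d) Observe $s_t$, play $a_t\in\arg\max_a\{\tilde r_t(s_t,a)+u_t(f(s_t,a))\}$, and increase $t$.
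> 3. Update according to the outcome:
>    - After an overflow, double $h$.
>    - If all $\beta/\epsilon$ rounds were *completed*, halve $\epsilon$.
>    - After a rejection, set $\bar\rho=g$. If it is the fourth rejection with the current pair $(\beta,\epsilon)$, also double $\beta$ and reset $\epsilon=1$.

Figure 1: The algorithm on one block.

> **While** some $y$ satisfies $u(y)>0$ and $u(y)-1/T+g\ge\mathcal L_tu(y)$, replace $u(y)$ by $u(y)-1/T$.

Figure 2: Decreasing value iteration.

Samples are kept across episodes. There are at most $q+2$ overflows and $q+2$ values of $\beta$. For each $\beta$ there are at most $q+2$ values of $\epsilon$. Hence there are at most $CL$ episodes for each $\beta$, and $CL^2$ in total.

An episode makes at most $2YT^2$ decrements, and $\mathcal L_t$ involves only states already observed. The running time is therefore polynomial in $T,Y,A$, and also in $|\mathcal F|$ when the class is used.

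**Lemma 6.** *On the event of Lemma 5, we always have $h\le2H$ and $\bar\rho\ge\rho^*$. Whenever a budget $\beta$ is doubled, an earlier completed episode, of length $m$ and target $g$, satisfies $m(g-\rho^*)>\beta$. In particular, the learner never plays arbitrarily in Step 1.*

*Proof.* We argue by induction over episodes, so assume $h\le2H$. Let $w$ be one of the vectors in Lemma 5(b), and suppose that $u\ge w$. If coordinate $y$ is decremented, its new value is at least
$$(\mathcal L_tu(y)-g)^+\ge(p_yV_w-g)^+.$$
Thus $u\ge w$ is preserved if $w(y)=0$ or $p_yV_w\ge w(y)+g$.

Suppose $g\le\rho^*$. By (3), $w^*$ satisfies this condition at every $y$, so $u\ge w^*$ throughout the episode. Then $\max u=h$, and $\min u>0$ if $h>H_0$. Consequently a rejection implies $g>\rho^*$.

At an overflow we have $h\le H_0$, and some coordinate $z$ has not been decremented in the episode. If $D<\infty$, then (2) and $g\le1$ show that $w^z$ satisfies the condition at every $y\ne z$. Hence $0=\min u\ge h-D$. So $h\le H$ before it is doubled.

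Finally, no rejection occurs with $\epsilon=1$, since then $g\le0$. Four rejections at $(\beta,\epsilon)$ therefore follow a completed episode at $(\beta,2\epsilon)$. If its target was $g$, the fourth rejected target is $g-2\epsilon>\rho^*$. Its length was $m=\beta/(2\epsilon)$, so $\beta<m(g-\rho^*)\le T$. □

## 3 Regret analysis

Write $p_t=p_{y_t}$, $\sigma_t=\sigma_{y_t}$ and $n_t=\max\{1,N_t(y_t)\}$. For each $y$ we have $\sum_{t:y_t=y}1/n_t\le CL$. Define the noise and the estimation error of a function $\psi$ by
$$\eta_t(\psi)=\psi(s_t)-p_t\psi,\qquad
\|\psi\|_t=\max_{n_t\le n\le T}\Big\{|(\hat p_{y_t,n}-p_t)\psi|+\hat\sigma_{y_t,n}(\psi)\sqrt{L/n}\Big\}.$$
The second quantity is a seminorm. For $h\le2H$ and $n\ge n_t$, (4) gives
$$|U_{y_t,n}(\psi)-p_t\psi|\le C\big(\|\psi\|_t+HL/n_t\big).\tag{5}$$

### 3.1 Uniform deviation bounds

The next lemma pays for a union bound once, jointly over all post-decision states.

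**Lemma 7.** *Let $\mathfrak P$ be a deterministic finite family of sequences $(\Psi_t)_{t\le T}$, where each $\Psi_t$ is a set of at most $k$ functions $\mathcal S\to[-b,b]$. Let $E\ge\log|\mathfrak P|+Y(L+\log k)$. With probability at least $1-2e^{-3L}$, the following holds for every member of $\mathfrak P$, every interval $I$ and every choice of $\psi_t\in\Psi_t$. With $Q=\sum_{t\in I}\sigma_t^2(\psi_t)$,*
$$\sum_{t\in I}\|\psi_t\|_t\le C\big(\sqrt{LEQ}+bLE\big),\tag{6}$$
*and, if $k=1$,*
$$\Big|\sum_{t\in I}\eta_t(\psi_t)\Big|\le C\big(\sqrt{EQ}+bE\big).\tag{7}$$

*Proof.* Fix $\psi,y,n$ and $z\ge L$. Apply Bernstein's inequality to $\psi$ and to $(\psi-p_y\psi)^2$. The second application gives $\hat\sigma^2_{y,n}(\psi)\le2\sigma_y^2(\psi)+Cb^2z/n$. Hence, except with probability $3e^{-z}$,
$$|(\hat p_{y,n}-p_y)\psi|+\hat\sigma_{y,n}(\psi)\sqrt{L/n}\le C\big(\sigma_y(\psi)\sqrt{z/n}+bz/n\big).$$

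Fix a member of $\mathfrak P$. Let $Z_y$ be the least $z\ge L$ for which this inequality holds for all $n\le T$ and all $\psi\in\bigcup_t\Psi_t$. The $Z_y$ are independent, because each depends only on the sample sequence attached to $y$.

With $z_0=L+\log(3kT^2)$ we have $\mathbb P(Z_y>z_0+x)\le e^{-x}$, and so $\mathbb E e^{(Z_y-z_0)/2}\le2$. Markov's inequality and a union bound give $\sum_yZ_y\le CE$ for all members, except with probability $e^{-3L}$. Then $\sum_tZ_{y_t}/n_t\le CLE$, and Cauchy–Schwarz proves (6).

For (7), use Freedman's inequality with $x=CE$. Take a union bound over members, starting points, signs, and $\lambda\in\{2^{-j}/(2b):0\le j\le q\}$. Since $Q\le b^2T$, one of these values of $\lambda$ gives the claim. □

A *path* is a coordinatewise nonincreasing sequence in $[0,2H]^{\mathcal Y}$. A path on an interval is extended to $[1,T]$ by keeping it constant on both sides. A *grid path* has entries in $T^{-1}\mathbb Z$. A *change* is a pair $(t,y)$ with $v_{t+1}(y)\ne v_t(y)$. By listing the initial vector and the changes, we see that for $k\ge Y$ there are at most $e^{CkL}$ grid paths with at most $k$ changes.

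Put $\theta_i=2^i/T$. We first bound the error caused by using an estimated reward inside the value function. Let $\chi_u^r=V_u^r-V_u$ and $\chi_t=\chi_{u_t}^{\tilde r_t}$.

**Lemma 8.** *On the event of Lemma 5, outside a further event of probability $(2q+3)e^{-3L}$, every interval $I$ of $m$ rounds within one episode satisfies*
$$\sum_{t\in I}\|\chi_t\|_t+\Big|\sum_{t\in I}\eta_t(\chi_t)\Big|\le C\kappa\Big(\sqrt{L^3(HY+d)m}+L^3(HY+d)\Big).$$

*Proof.* If $\kappa=0$ then $\chi_t=0$, so assume $\kappa=1$. The function $\chi_t$ is determined before $s_t$ is drawn, and $|\chi_t|\le1$. Azuma's inequality bounds the second sum by $C\sqrt{mL}$ on all intervals, except with probability $e^{-3L}$.

For $0\le i\le q$, let $u_t^{[i]}$ be $u_t$ rounded down to multiples of $\theta_i$. This is a grid path with at most $2HY/\theta_i$ changes, and $u^{[0]}=u$. Write
$$\chi^r_{u_t}=\sum_{i<q}\Big(\chi^r_{u_t^{[i]}}-\chi^r_{u_t^{[i+1]}}\Big)+\chi^r_{u_t^{[q]}}.$$
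For each $i\le q$, the $i$-th term is bounded by $2\theta_i$ and is determined by $r$ and $u_t^{[i]}$. We apply Lemma 7 to it.

For a finite class, index the family by the path, and let $\Psi_t$ contain one function for each $r\in\mathcal F$. In the tabular case, index the family by both the path and the sequence $(\tilde r_t)$. That sequence takes grid values and has at most $SA(q+1)$ changes, so it has at most $e^{CSAL^2}$ possible values.

In both cases we may take $E=C(LHY/\theta_i+L^2d)$, and $Q\le4\theta_i^2m$. Summing (6) over $i$ proves the claim, since $\sum_{i\le q}\sqrt{\theta_i}\le C$. □

Let $J$ be the least integer with $\theta_J\ge2H$. Then $J\le2q+2$ and $\theta_J<4H$. For $1\le i\le J$, a *link of level $i$* is a pair of paths $(v,v')$ such that

- $\|v_t-v_t'\|_\infty\le b_i:=q\theta_i$ for all $t$, and
- each of the two is either the constant path $u^*$ or a grid path with at most $4qHY/\theta_i$ changes.

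Apply Lemma 7, with $k=1$, to the sequences $\psi_t=V_{v_t}-V_{v'_t}$ given by all links of level $i$. Apply it also to their squares. We may take $E=E_i:=CL^2HY/\theta_i$, so that
$$b_iE_i\le CL^3HY.\tag{8}$$
Also apply Lemma 7 to $V^*$ and $(V^*)^2$, with $E=YL$. Finally, Azuma's inequality bounds all partial sums of $\bar r(s_t,a_t)-r_t$ by $C\sqrt{TL}$, except with probability $e^{-3L}$.

Together with Lemmas 5 and 8, these statements fail with probability at most $\delta/2+(10q+16)e^{-3L}\le\delta$. We assume from now on that they all hold. The rest of the upper-bound proof is deterministic.

### 3.2 Approximate the value sequence

Fix a nonempty episode, or an initial part of one. Label its played rounds $1,\dots,m$, keeping the sample counts unchanged. For $0\le k\le q$, put
$$\tau_k(t)=\min\{m,\,2^k\lceil t/2^k\rceil\}.$$
Define $v^0_t=u_t$, $v^J_t=u^*$, and
$$v_t^i=\max_{0\le k\le q}\big\{u_{\tau_k(t)}-(q-k)\theta_i\big\}\qquad(0<i<J),\tag{9}$$
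where the maximum is coordinatewise. We use maxima of shifted iterates because $u\mapsto V_u$ commutes with maxima and with shifts. It does not commute with rounding.

**Lemma 9.** *For $1\le i\le J$, the pair $(v^{i-1},v^i)$ is a link of level $i$.*

*Proof.* Let $0<i<J$. Each $\tau_k$ is nondecreasing, with $\tau_k(t)\ge t$, $\tau_0(t)=t$ and $\tau_q(t)=m$. Hence $v^i$ is a grid path and
$$\max\{u_m,\ u_t-q\theta_i\}\le v_t^i\le u_t.$$
This gives the required distances below level $J$. At level $J$ the distance is at most $2H\le b_J$.

Fix $t$ and $y$, and let $k$ be the largest maximizer in (9) at coordinate $y$. If $k=q$, the value is $u_m(y)$. Otherwise
$$u_{\tau_k(t)}(y)-u_{\tau_{k+1}(t)}(y)>\theta_i.$$
In that case $\tau_k(t)=j2^k$ for an odd $j$, and $\tau_{k+1}(t)=\min\{m,(j+1)2^k\}$. For fixed $k$, these intervals are disjoint as $j$ varies. Since $u_t(y)$ decreases by at most $2H$ in total, at most $2H/\theta_i$ values of $j$ occur.

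Thus $v_t^i(y)$ takes at most $1+2qH/\theta_i$ values, and $v^i$ has at most $2qHY/\theta_i$ changes. This bound also holds for $i=0$, because $u$ has at most $2HYT$ changes. Since $\theta_i=2\theta_{i-1}$, the lemma follows. □

Call $\tau:[1,m]\to[1,m]$ a *time change* if it is nondecreasing and $\tau(t)\ge t$. Time changes are closed under composition, and they do not increase the number of changes of a path. Applying the same time change to both members of a link therefore gives a link.

Let $\mathcal V$ be the family of paths $t\mapsto v^i_{\tau(t)}$, over all $0\le i\le J$ and all time changes $\tau$. These paths depend on future observations. This is allowed, because the bounds of Section 3.1 hold for all links simultaneously.

### 3.3 Regret in one episode

All sums in this section run over $1\le t\le m$. For a vector $v$, define its Bellman residual and the gap of the played action:
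$$e_t(v)=p_tV_v-v(y_t)-g,\qquad \gamma_t(v)=V_v(s_t)-\bar r(s_t,a_t)-v(y_{t+1})\ge0.$$
Neither changes when a constant is added to $v$. By (3), $e_t(u^*)=\rho^*-g$. Set
$$\mathcal D=\max_{v\in\mathcal V}\sum_t\big(|e_t(v_t)|+\gamma_t(v_t)\big),$$
$$\mathcal E=\max_{v\in\mathcal V}\Big\{\sum_t\|V_{v_t}-V^*\|_t+\Big|\sum_t\eta_t(V_{v_t}-V^*)\Big|\Big\}.$$
We bound each of these two quantities in terms of the other.

**Lemma 10.** $\mathcal E\le C\big(\sqrt{L^6HY\mathcal D}+L^5HY\big)$.

*Proof.* Let $(v,v')$ be a link of level $i$ with both members in $\mathcal V$. Write $b=b_i$, $w_t=v_t-v'_t$, $\psi_t=V_{v_t}-V_{v'_t}$ and $Q=\sum_t\sigma_t^2(\psi_t)$. Both $w_t$ and $\psi_t$ are bounded by $b$, and
$$p_t\psi_t=w_t(y_t)+e_t(v_t)-e_t(v'_t),\qquad \psi_t(s_t)=w_t(y_{t+1})+\gamma_t(v_t)-\gamma_t(v'_t).$$
Since $\sigma_t^2(\psi_t)=\psi_t(s_t)^2-(p_t\psi_t)^2-\eta_t(\psi_t^2)$, we obtain
$$Q\le\sum_t\big(w_t(y_{t+1})^2-w_t(y_t)^2\big)+4b\mathcal D+\Big|\sum_t\eta_t(\psi_t^2)\Big|.$$

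The total variation of $w$ in time, summed over coordinates, is at most $4HY$. The first sum therefore telescopes to at most $b^2+8bHY$. Also $\sigma_t^2(\psi_t^2)\le4b^2\sigma_t^2(\psi_t)$, so (7) bounds the last term by $C(b\sqrt{E_iQ}+b^2E_i)$. Solving for $Q$ and using (8) gives
$$Q\le Cb\,(\mathcal D+L^3HY).$$
Now (6), (7) and (8) give
$$\sum_t\|\psi_t\|_t+\Big|\sum_t\eta_t(\psi_t)\Big|\le C\big(\sqrt{L^4HY\mathcal D}+L^4HY\big).$$
By Lemma 9, each member of $\mathcal V$ is joined to $u^*$ by at most $J\le CL$ such links. Summing over them proves the lemma. □

Define
$$G=\sum_t\gamma_t(u^*)+m(g-\rho^*),\qquad B=\sum_t\Big(\|V^*\|_t+\frac{HL}{n_t}+|\tilde r_t-\bar r|(s_t,a_t)\Big),$$
$$X=B+\mathcal E+\kappa m+m(\rho^*-g)^++HY.$$

**Lemma 11.** $\mathcal D\le CLX$.

*Proof.* For every vector $v$,
$$\bar r(s_t,a_t)-g+v(y_{t+1})-v(y_t)=e_t(v)-\gamma_t(v)+\eta_t(V_v).$$
Along any path, $|\sum_t(v_t(y_{t+1})-v_t(y_t))|\le4HY$ by telescoping. Sum the identity along $v\in\mathcal V$, and subtract the same sum for $u^*$:
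$$\Big|G+\sum_t\big(e_t(v_t)-\gamma_t(v_t)\big)\Big|\le\mathcal E+8HY.\tag{10}$$

*Step 1: negative residuals.* Let $t\le j\le m$. Round $j$ was played, so $u_j$ is positive. The stopping condition of Figure 2 gives $u_j+g\le\mathcal L_ju_j+1/T$ at every coordinate. The Lipschitz property of $U$ and (5) imply
$$e_t(u_j)^-\le\kappa+C\big(\|V_{u_j}\|_t+HL/n_t\big).\tag{11}$$
When $N_t(y_t)=0$, this holds directly, because $n_t=1$ and $|e_t(u_j)|\le CH$. Thus $\sum_te_t(u_{\tau(t)})^-\le CX$ for every time change $\tau$.

*Step 2: the played path and $u^*$.* The choice of $a_t$ gives
$$\gamma_t(u_t)=(\tilde r_t-\bar r)(s_t,a_t)-\chi_t(s_t)\le2\kappa.\tag{12}$$
By (10) for $v=u$ and Step 1, $G\le CX$. Also $G\ge-m(\rho^*-g)^+\ge-X$. Hence (10) becomes
$$\Big|\sum_t\big(e_t(v_t)^+-e_t(v_t)^--\gamma_t(v_t)\big)\Big|\le CX\qquad(v\in\mathcal V).\tag{13}$$
In particular, $\sum_te_t(u_t)^+\le CX$. For the constant path,
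$$\sum_t\big(|e_t(u^*)|+\gamma_t(u^*)\big)=G+2m(\rho^*-g)^+\le CX.$$

*Step 3: later iterates.* Let $j\ge t$. If $u_j(y_t)=u_t(y_t)$, then $u_j\le u_t$ gives $e_t(u_j)\le e_t(u_t)$.

Otherwise, consider the decrement that brought coordinate $y_t$ to the value $u_j(y_t)$. It occurred after round $t$. It therefore used $n\ge n_t$ samples, and the vector at that moment was at least $u_j$. By the decrement rule, Lemma 5(a) and monotonicity,
$$u_j(y_t)+g\ge U_{y_t,n}(V_{u_j})\ge\hat p_{y_t,n}V_{u_j}.$$
In both cases,
$$e_t(u_j)^+\le e_t(u_t)^++\|V_{u_j}\|_t.$$
Together with Steps 1 and 2, this gives $\sum_t|e_t(u_{\tau(t)})|\le CX$ for every time change. Then (13) gives $\sum_t\gamma_t(u_{\tau(t)})\le CX$.

*Step 4: maxima.* Let $v=\max_kx^k$ for finitely many vectors $x^k$. Choosing $k$ with $x^k(y_t)=v(y_t)$ gives $e_t(v)\ge e_t(x^k)$. Since $V_v=\max_kV_{x^k}$, we can also choose $k$ with $V_{x^k}(s_t)=V_v(s_t)$, which gives $\gamma_t(v)\le\gamma_t(x^k)$. Therefore
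$$e_t(v)^-+\gamma_t(v)\le\sum_k\big(e_t(x^k)^-+\gamma_t(x^k)\big).$$
For $0<i<J$, the path $v^i_{\tau(t)}$ is a maximum of shifts of the $q+1$ paths $u_{\tau_k(\tau(t))}$. By Step 3, its negative residuals and gaps sum to at most $CLX$. By (13), so do its positive residuals. This covers all of $\mathcal V$. □

**Lemma 12.** *With $K=L^7HY+L^3d$,*
$$G\le C\big(B+m(\rho^*-g)^++\kappa\sqrt{Km}+K\big).$$

*Proof.* Lemmas 10 and 11 give $\mathcal E\le C(\sqrt{KX}+K)$. Substituting the definition of $X$ and solving for $\mathcal E$,
$$\mathcal E\le C\big(B+m(\rho^*-g)^++\kappa\sqrt{Km}+K\big).\tag{14}$$

We now sharpen (11) at $j=t$. We have $\mathcal L_tu_t(y_t)=U_{y_t,N_t(y_t)}(V_{u_t}+\chi_t)$, so the stopping condition and (5) give
$$-e_t(u_t)\le p_t\chi_t+C\big(\|V_{u_t}\|_t+\|\chi_t\|_t+HL/n_t\big).$$
As before, this is immediate at a first visit. Adding the equality in (12),
$$\gamma_t(u_t)-e_t(u_t)\le|\tilde r_t-\bar r|(s_t,a_t)-\eta_t(\chi_t)+C\big(\|V_{u_t}\|_t+\|\chi_t\|_t+HL/n_t\big).$$
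Sum over $t$, and apply (10), Lemma 8 and (14). □

### 3.4 Sum over episodes: proof of Theorems 1 and 2

Consider the first $T'\le T$ rounds of the block, cutting the last episode if necessary. Index the nonempty episodes by $k$, and put
$$\Gamma=\sum_{t\le T'}\gamma_t(u^*),\qquad \mathbb V=\mathbb V_{T'},\qquad \Omega=\sum_k\big(B_k+\kappa\sqrt{Km_k}+K\big).$$
There are at most $CL^2$ episodes. Lemma 5(a), inequality (6) for $V^*$, and Cauchy–Schwarz give
$$\Omega\le C\big(L\sqrt{Y\mathbb V}+\kappa L\sqrt{KT}+L^2K\big).$$

If $g_k>\rho^*$, Lemma 12 gives $m_k(g_k-\rho^*)\le G_k\le C\Omega$. By Lemma 6, every budget used is then at most $C\Omega$.

Since $\bar\rho\ge\rho^*$, we have $m_k(\rho^*-g_k)^+\le m_k\epsilon_k\le\beta_k$. The budgets are powers of two, and each is used at most $CL$ times. Hence $\sum_km_k(\rho^*-g_k)^+\le CL\Omega$. Summing Lemma 12,
$$\Gamma=\sum_k\big(G_k+m_k(\rho^*-g_k)\big)\le CL\Omega.$$

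By (3),
$$\rho^*-\bar r(s_t,a_t)=\gamma_t(u^*)-\eta_t(V^*)+u^*(y_{t+1})-u^*(y_t).$$
Using (7) for $V^*$, we conclude that
$$\max\Big\{\Gamma,\ \sum_{t\le T'}\big(\rho^*-\bar r(s_t,a_t)\big)\Big\}\le C\big(L^2\sqrt{Y\mathbb V}+\kappa L^2\sqrt{KT}+L^3K\big).\tag{15}$$

It remains to bound $\mathbb V$. Let $b=1+\mathrm{sp}(u^*)\le2H$, so that $0\le V^*\le b$. We have $p_tV^*\ge u^*(y_t)\ge0$ and $0\le V^*(s_t)-u^*(y_{t+1})\le1+\gamma_t(u^*)$. Thus
$$\sigma_t^2(V^*)\le u^*(y_{t+1})^2-u^*(y_t)^2+2b\big(1+\gamma_t(u^*)\big)-\eta_t\big((V^*)^2\big).$$
Sum this, apply (7) to $(V^*)^2$, and solve for $\mathbb V$. The result is
$$\mathbb V\le Cb\,(T+\Gamma+HYL).$$
Inserting the bound (15) on $\Gamma$ and solving once more gives
$$L^2\sqrt{Y\mathbb V}\le C\big(L^2\sqrt{bYT}+\kappa L^2\sqrt{KT}+L^3K\big).$$
Hence (15) also holds with $bT$ in place of $\mathbb V$.

Passing to realized rewards adds at most $C\sqrt{TL}$, and adds nothing if rewards are deterministic. The regret is at most $T$, and $\min\{T,L^3K\}\le\sqrt{L^3KT}$. In all cases, therefore,
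$$\Delta(T')\le CL^2\sqrt{KT}\le C\big(L^6\sqrt{HYT}+L^4\sqrt{dT}\big).$$
For known deterministic rewards we have $\kappa=d=0$, and
$$\Delta(T')\le C\big(L^2\sqrt{Y\min\{\mathbb V,bT\}}+L^{10}HY\big).$$

Now let $T$ denote the overall horizon again. The failure probabilities of the blocks sum to $\delta$. At most $CL$ blocks have begun by time $T$. Their lengths grow geometrically and are at most $2T$, and their logarithmic factors are at most $CL$. Summing the first bound over blocks proves Theorem 1. Summing the second, with Cauchy–Schwarz, proves Theorem 2. □

### 3.5 Lower bound: proof of Theorem 3

*The instance.* Let $k=A-2$ and $\mathcal Y=\mathbb Z/Y\mathbb Z$. A state is a tuple
$$s=\big(y,(\alpha_j,\zeta_j)_{j\le M}\big),\qquad \alpha_j\in\{1,\dots,k\},\quad\zeta_j\in\{-1,1\}.$$
The law $p_y$ is uniform on the states with first coordinate $y$. Actions $1,\dots,k$ lead back to $y$. The other two actions lead to $2y$ and $2y+1$, so $D\le\lceil\log_2Y\rceil$.

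Put $n=\lfloor4T/Y\rfloor\le T/2$ and $\varepsilon^2=k\log M/(128n)$. The assumption on $T$ gives $\varepsilon\le1/2$. Rewards are Bernoulli, and $\mathcal F$ consists of the functions
$$r_{z,j}(s,a)=\tfrac12+\varepsilon\,\zeta_j\mathbf 1\{y=z,\ a=\alpha_j\},\qquad z\in\mathcal Y,\ j\le M.$$
Under $r_{z,j}$, a policy can stay at $z$ and play $\alpha_j$ exactly when $\zeta_j=1$. This earns $(1+\varepsilon)/2$ per round, and no round at $z$ has a larger expected reward. Rounds elsewhere earn $1/2$. If $N$ counts the rounds with $y_t=z$, then
$$\mathbb E\Delta(T)\ge\tfrac\varepsilon2\,\mathbb E(T-N).\tag{16}$$

*Change of measure.* Let $\mathbb P_0$ be the law of the interaction when all means equal $1/2$. Choose $z$ with $\mathbb E_0N\le T/Y$, so that $\mathbb P_0(N\le n)\ge3/4$. Let $\mathbb P_j$ be the law under $r_{z,j}$.

Start a process $X_j$ at $1$. At each of the first $n$ visits to $z$, multiply it by the likelihood ratio
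$$1+2\varepsilon\zeta_j\mathbf 1\{a_t=\alpha_j\}(2r_t-1).$$
Freeze it as soon as it exceeds $\lambda=M^{1/8}$. Visits that do not occur by time $T$ leave it unchanged. Indexed by visit number, each $X_j$ is a $\mathbb P_0$-martingale. Put
$$\bar X=\frac1M\sum_jX_j,\qquad W=\frac1M\sum_jX_j^2.$$

If $N\le n$ and the final value satisfies $X_j\le\lambda$, then $X_j$ is the full likelihood ratio. Since $X_j\mathbf 1\{X_j>\lambda\}\le X_j^2/\lambda$, the final values satisfy
$$\frac1M\sum_j\mathbb P_j(N\le n)\ge\mathbb E_0\big[\bar X\mathbf 1\{N\le n\}\big]-\frac{\mathbb E_0W}\lambda\ge\frac34-\sqrt{\mathrm{Var}_0\bar X}-\frac{\mathbb E_0W}\lambda.\tag{17}$$

*The two error terms.* Condition on the past just before the state is drawn at a visit. In the next two displays, sums over $j$ run over unfrozen indices.

The signs $\zeta_j$ are independent. Whatever action is chosen, the conditional second moment of the increment of $\bar X$ is therefore at most
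$$\frac{4\varepsilon^2}{M^2}\,\mathbb E\sum_{a\le k}\Big(\sum_jX_j\zeta_j\mathbf 1\{\alpha_j=a\}\Big)^2=\frac{4\varepsilon^2}{M^2}\sum_jX_j^2\le\frac{4\varepsilon^2\lambda^2}M.$$
Since $k\le M^{1/4}$, it follows that $\mathrm{Var}_0\bar X\le M^{-1/2}\log M$.

Let $W_a=\sum_jX_j^2\mathbf 1\{\alpha_j=a\}$. Conditionally, $\mathbb EW_a\le MW/k$ and $\sum_a\mathrm{Var}\,W_a\le\sum_jX_j^4\le M\lambda^4$. The conditional mean increment of $W$ is at most
$$\frac{4\varepsilon^2}M\,\mathbb E\max_aW_a\le4\varepsilon^2\Big(\frac Wk+\frac{\lambda^2}{\sqrt M}\Big)\le\frac{4\varepsilon^2}k(W+1).$$
As $\mathbb E_0W\ge1$ at all times, the final value satisfies $\mathbb E_0W\le e^{8n\varepsilon^2/k}=M^{1/16}$.

For $M\ge M_0$, the right side of (17) is at least $1/2$. Some $j$ therefore has $\mathbb P_j(N\le T/2)\ge1/2$. By (16), its expected regret is at least $\varepsilon T/8$. Finally $k\ge A/2$, $n\le4T/Y$ and $\log|\mathcal F|\le2\log M$, which proves the theorem. □

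## 4 Discussion

**Optimality.** Jaksch et al. (2010, Theorem 5) prove a lower bound of $0.015\sqrt{D'S'A'T}$ on the expected regret for MDPs with $S',A'\ge10$, diameter $D'\ge20\log_{A'}S'$ and $T\ge D'S'A'$. Their instances share one reward function. Taking $f$ to be the identity gives $S'A'$ post-decision states and post-decision diameter at most $D'+1$.

Choose $A'=10$ and $S'=\lfloor Y/10\rfloor$, and combine this with Theorems 1 and 3. Treat $Y,A,D,|\mathcal F|$ as upper bounds and leave $S$ unrestricted. The minimax expected regret is then
$$\widetilde\Theta\Big(\sqrt{Y(D+A\log|\mathcal F|)\,T}\Big)$$
whenever $Y\ge100$, $A\ge10$, $D\ge1+20\log_{10}Y$, $|\mathcal F|$ is as in Theorem 3, and $T\ge Y(D+A\log|\mathcal F|)$. Without a reward class, the term $\sqrt{SAT}$ is needed already at $Y=1$, where the model contains $S$ separate $A$-armed bandits.

**Earlier bounds.** Up to logarithms, Theorem 1 improves the first term of (1) by a factor $\sqrt{DS}$, and it removes $S$ from the second when a reward class is given. Asadi et al. (2019) pool samples over known equivalence classes of state-action pairs. Their bound, like Wan's, keeps the dependence of UCRL2 on the diameter and on the number of next states.

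For unstructured MDPs, write $\mathrm{sp}$ for the span of the optimal bias. Zhang and Ji (2019) and Boone and Zhang (2024) attain the leading term $\sqrt{\mathrm{sp}\,SAT}$, with lower-order terms polynomial in $S$. The closest bound to Theorem 2 is due to Zamir et al. (2026). Given a span bound $H_0$, they obtain
$$\widetilde O\big(\sqrt{SA\,\mathrm{Var}}+\Gamma_0H_0SA\big),$$
where $\Gamma_0\le S$ is the largest support size and $\mathrm{Var}$ is a discounted analogue of $\mathbb V_T$. Theorem 2 replaces $SA$ by $Y$ and removes $\Gamma_0$, so it gives an improvement even for ordinary MDPs. Without a span bound, their additive term is $\mathrm{sp}^2S^3A$ and ours is $DY$. These two are not comparable in general.

In the episodic setting, Merlis (2024) plans with the empirical law of information observed before acting. Xie et al. (2023) give bounds for general value classes under coverability, in which the horizon multiplies the complexity of the class.

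**Sources of the techniques.** The monotone Bernstein index adapts an idea of Zhang et al. (2021). Decreasing value estimates and total-variance arguments appear in Azar et al. (2017), and span truncation in Fruit et al. (2018). Sharing one union bound among independent sample sequences, as in Lemma 7, follows Zhang et al. (2024). The potential argument in Lemma 5 is that of Xie et al. (2023), and chaining is classical. To our knowledge, the approximations (9) and the way Lemmas 10 and 11 bound each other are new.

**Limitations.** Our logarithmic factors are larger than those in (1), and we have not optimized them. With a reward class, the algorithm enumerates $\mathcal F$. Theorem 3 uses a very large state space, so it does not show that $\min\{S,Y\log|\mathcal F|\}$ is sharp for every joint choice of $S$ and $|\mathcal F|$.

## References

M. Asadi, M. S. Talebi, H. Bourel and O.-A. Maillard. Model-based reinforcement learning exploiting state-action equivalence. *ACML*, 2019.

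J.-Y. Audibert, R. Munos and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410:1876–1902, 2009.

P. Auer and R. Ortner. Logarithmic online regret bounds for undiscounted reinforcement learning. *Advances in Neural Information Processing Systems 19*, 2007.

M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. arXiv:2406.01234, 2024.

D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3:100–118, 1975.

R. Fruit, M. Pirotta, A. Lazaric and R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. *ICML*, 2018.

T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11:1563–1600, 2010.

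N. Merlis. Reinforcement learning with lookahead information. arXiv:2406.02258, 2024.

M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

Y. Wan. UCRL with post-decision state: regret analysis. Manuscript.

T. Xie, D. J. Foster, Y. Bai, N. Jiang and S. M. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

G. Zamir, M. Zurek and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

Z. Zhang, Y. Chen, J. D. Lee and S. S. Du. Settling the sample complexity of online reinforcement learning. *COLT*, 2024.

Z. Zhang and X. Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. *NeurIPS*, 2019.

Z. Zhang, X. Ji and S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.
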